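\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Limits of Weighted Graph Projection for Hypergraph Networks via Vanishing Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projecting a hypergraph block model to a graph can lower the rank of its signal. Ke, Shi and Xia called this information loss and proposed random node weights as a remedy. We determine how far the remedy goes. The projected signal is a Hessian, so a theorem of Gordan and Noether implies that one weighted projection suffices for every full-rank core exactly when there are $K\leq 4$ communities. We solve the corresponding problem for several projections. In the worst case over positive full-rank cores, the number needed to restore the rank is exactly $\lfloor(\sqrt{8K+9}-3)/2\rfloor$ for $3$-uniform hypergraphs. For each fixed hyperedge size $m\geq4$, it is asymptotic to $(K^{m-2}/(m-1)!)^{1/(m-1)}$. If mixed memberships are allowed, no algorithm can estimate the principal subspace from fewer projections of the signal, even noise-free and adaptively chosen ones.

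We then find the consistency threshold of the SVD of randomized projections of an observed hypergraph. Here the core is fixed, positive and of full rank, community sizes and degree parameters are comparable, community volumes converge at rate $n^{-1/2}$, and the average degree satisfies $\log^2n\leq d^*=o(n^2)$. Whenever the unweighted projection loses rank, randomization requires $d^*\gg n$. For $m=3$ and $d^*\gg n$, $r$ randomized projections succeed on all such models if and only if $K<\binom{r+2}{2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Networks that record interactions among three or more subjects are naturally modeled by hypergraphs. To apply matrix methods, one often replaces an $m$-uniform hypergraph by the graph that counts, for each pair of nodes, the hyperedges containing both. Ke, Shi and Xia \cite{KSX} examined this step in a degree-corrected block model (hDCBM) with $n$ nodes and $K$ communities. The signal part of the adjacency tensor $\A$ has a $K$-dimensional principal subspace, on which their method Tensor-SCORE is built. The signal part of the projected graph, however, may have rank less than $K$. They call this \emph{information loss}.

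Their remedy is to give the nodes random weights $\eta_1,\ldots,\eta_n$ and use the leading eigenvectors of
\begin{equation}\label{eq:proj}
A(\eta)=\A\times_3\eta^\top\times_4\cdots\times_m\eta^\top\in\R^{n\times n}.
\end{equation}
This \emph{randomized graph projection} is one of the two initializations of Tensor-SCORE, and the only one whose guarantee reaches polylogarithmic degrees. It rests on the expectation that information loss is an accident of the choice $\eta=\one_n$. We ask whether this is so. Can some choice of weights always restore the rank? If not, how many projections are needed? And do random weights restore it by enough to overcome the noise?

The first question turns out to be an old one. The signal in \eqref{eq:proj} is the Hessian of a polynomial attached to the core tensor. To say that some weights restore the rank is to say that a form with identically singular Hessian depends on fewer variables. Hesse asserted this in 1851. Gordan and Noether \cite{GN} proved that it is true in at most four variables and false in five or more.

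The second question is the main subject of this paper. Let $\rho(m,K)$ be the number of weighted projections needed to restore the rank, in the worst case over positive full-rank cores. We prove
\begin{equation}\label{eq:headline}
\rho(3,K)=\Bigl\lfloor\frac{\sqrt{8K+9}-3}{2}\Bigr\rfloor,\qquad
\rho(m,K)\sim\Bigl(\frac{K^{m-2}}{(m-1)!}\Bigr)^{\frac1{m-1}}\quad(m\geq4\text{ fixed},\ K\to\infty).
\end{equation}
The cores attaining these values have a simple description. They arise, for generic parameters, when each hyperedge is initiated by one member who knows only a coarse classification of the others.

For the third question we obtain an exact threshold, under the regularity conditions listed in the abstract. Independent weights move the Hessian by only $n^{-1/2}$, so they can repair only a degeneracy of first order, and only at average degree $d^*\gg n$. Table~\ref{tb:summary} summarizes the case $m=3$.

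\begin{table}[ht]
\centering
\caption{The largest $K$ for which $r$ projections suffice for every positive full-rank core of order $3$. The second row assumes \eqref{cond-model} and \eqref{cond-volume}.}\label{tb:summary}
\vspace{4pt}
\begin{tabular}{l|cccc|c}
\hline
Number of projections & 1&2&3&4&$r$\\
\hline
The signal has rank $K$ for suitable weights &4&8&13&19&$(r^2+5r+2)/2$\\
SVD with random weights is consistent, $n\ll d^*\ll n^2$&2&5&9&14&$(r^2+3r)/2$\\
\hline
\end{tabular}
\end{table}

\subsection{Related works}

Guarantees for projection-based spectral clustering \cite{GD,KSX} assume that the projected signal has a spectral gap. The Kesten--Stigum thresholds attained in \cite{SZ,FSZ} are also expressed through the projected signal. Kunisky \cite{Kun} gives low-degree evidence that testing becomes harder when low-order marginals of a block model vanish. A separate literature asks when the hyperedges themselves can be reconstructed from a projection \cite{BGP,MG}. The statistical results closest to ours are Proposition~4.1 and Theorem~3 of \cite{KSX}. The first says that the smallest singular value of a projected core is at most that of the core, and our Theorem~\ref{thm:number} describes the failure of the converse. The second is a sufficient condition for randomized projection. Its restriction on the spread of the weights excludes models whose unweighted projection is singular, which our Theorem~\ref{thm:random} covers.

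Forms with vanishing Hessian have been studied since \cite{GN,Per}; see \cite{Los,GR}, and \cite{dB} for Hessians of small rank. Our extremal forms are of the type introduced by Gordan, Noether and Perazzo. These works concern the Hessian at one generic point. By Terracini's lemma, our problem asks which secant variety of the image of the gradient map first fills the space. We know of no earlier determination of the worst case. We use three existing ideas: restriction to a subspace that preserves the transcendence degree (see \cite[Section~2]{dB}), the stationarity argument of {\AA}dlandsvik \cite{Adl} (see also \cite[Lemma~3.2]{BC}), and the Alexander--Hirschowitz theorem \cite{AH}. The exact value for $m=3$ requires a further argument using the symmetry of the core.

\subsection{Our contributions}
\begin{itemize}
\item We prove \eqref{eq:headline}, and also find $\rho(m,K)$ exactly when $m\geq K-2$. This extends the Gordan--Noether theorem from one Hessian to several.
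\item For each positive full-rank core, we show that the number of projections needed to restore the rank is also the number needed by \emph{any} algorithm that estimates the principal subspace from projections of the signal, provided that mixed memberships are allowed.
\item For observed hypergraphs satisfying \eqref{cond-model}, we give a necessary and sufficient condition for consistency of the SVD of projections with bounded positive weights. For random weights, under \eqref{cond-volume}, it becomes $d^*\gg n^q$ with an explicit exponent $q$.
\end{itemize}
Section~\ref{sec:background} collects the algebra we need. Section~\ref{sec:model} defines the projection number and gives the extremal example. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendix.

\section{Some background of forms and Hessians}\label{sec:background}

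Throughout, $m\geq3$ and $K\geq2$. As in \cite{KSX}, $S^m(\R^K)$ is the space of symmetric $m$-way tensors, $\times_j$ is the $j$-mode product, and $\M_1$ is the mode-1 matricization. We write $\sigma_k(\cdot)$ for the $k$-th largest singular value and $\|\cdot\|$ for the Euclidean or spectral norm. A \emph{form} is a real homogeneous polynomial. A property holds for \emph{generic} points if it holds outside the zero set of a nonzero polynomial.

For $\cP\in S^m(\R^K)$ and $v,z\in\R^K$, put
\[
H(v)=\cP\times_3v^\top\times_4\cdots\times_mv^\top,\qquad f(v)=v^\top H(v)v,\qquad p_z(v)=z^\top H(v)v .
\]
Then $\nabla^2f=m(m-1)H$, the derivative of $f$ in direction $z$ is $\partial_zf=mp_z$, and
\begin{equation}\label{eq:grad}
\nabla p_z(v)=(m-1)H(v)z .
\end{equation}
We say that $\cP$ (or $f$) has \emph{full rank} if $\M_1(\cP)$ has rank $K$. Equivalently, $z\mapsto p_z$ is injective.

\begin{proposition}[Gordan--Noether \cite{GN,Los}]\label{prop:GN}
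A full-rank form in at most four variables has a Hessian determinant that is not identically zero.
\end{proposition}

\begin{definition}[Singular members]
For a linear space $L$ of forms of degree $m-1$, let $L_{v_1,\ldots,v_j}=\{p\in L:\nabla p(v_1)=\cdots=\nabla p(v_j)=0\}$. Let $\rho(L)$ be the least $j$ for which this space is zero for some, and hence for generic, $v_1,\ldots,v_j$. Let $\omega_m(s)$ be the value of $\rho$ on the space of all forms of degree $m-1$ in $s$ variables.
\end{definition}

\begin{proposition}[Alexander--Hirschowitz \cite{AH}]\label{prop:AH}
We have $\omega_3(s)=s$. For $m\geq4$, $\omega_m(s)=\bigl\lceil\frac1s\binom{s+m-2}{m-1}\bigr\rceil$, except that it is larger by one when $(m,s)$ is $(4,5)$, $(5,3)$, $(5,4)$ or $(5,5)$.
\end{proposition}

Both results are usually stated over $\mathbb C$. They concern generic ranks of matrices of real polynomials, so they hold over $\R$ as well. Note that $\omega_m(s)\geq s$, since a power of a linear form can be made singular at any $s-1$ points.

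\section{Weighted graph projections of the hDCBM}\label{sec:model}

\subsection{The model and its projection number}

In the hDCBM, the nodes are divided into communities $V_1,\ldots,V_K$, and node $i$ has a degree parameter $\theta_i>0$. Each $m$-set $\{i_1,\ldots,i_m\}$ with $i_j\in V_{k_j}$ is independently a hyperedge with probability $\cP(k_1,\ldots,k_m)\theta_{i_1}\cdots\theta_{i_m}$. Let $\Pi\in\{0,1\}^{n\times K}$ be the membership matrix and $Y=\diag(\theta)\Pi$. The signal tensor is $\Q=\cP\times_1Y\times_2\cdots\times_mY$, and it agrees with $\E\A$ at distinct indices. In the \emph{mixed-membership} model, the rows of $\Pi$ are arbitrary probability vectors.

We call a core \emph{admissible} if it has full rank and positive entries. (The normalization $\cP(k,\ldots,k)=1$ of \cite{KSX} can be arranged by rescaling $\theta$ within communities.) If $Y$ has rank $K$, the principal subspace $\col(\M_1(\Q))$ equals $\col(Y)$. Let $P$ be the orthogonal projector onto it. For an estimated $K$-dimensional subspace with projector $\hat P$, the loss is
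\[
\Delta=\|\hat P-P\|.
\]
Condition~1 of \cite{KSX} requires an initialization with $\Delta<1/4$.

The signal part of \eqref{eq:proj} is
\begin{equation}\label{eq:Omega}
\Omega(\eta)=\Q\times_3\eta^\top\times_4\cdots\times_m\eta^\top=Y\,H(Y^\top\eta)\,Y^\top .
\end{equation}
So the columns of $\Omega(\eta^{(1)}),\ldots,\Omega(\eta^{(r)})$ span the principal subspace exactly when
\[
\bH(v_1,\ldots,v_r)=[H(v_1),\ldots,H(v_r)]\in\R^{K\times rK}
\]
has rank $K$ at $v_j=Y^\top\eta^{(j)}$.

\begin{definition}[Projection number]
For a full-rank $\cP$, $\rho(\cP)$ is the least $r$ such that $\bH(v_1,\ldots,v_r)$ has rank $K$ for some $v_1,\ldots,v_r$. The maximum of $\rho(\cP)$ over admissible $\cP\in S^m(\R^K)$ is denoted by $\rho(m,K)$.
\end{definition}

By \eqref{eq:grad}, $\rho(\cP)=\rho(L)$ for the $K$-dimensional space $L=\{p_z:z\in\R^K\}$.

\subsection{An example that needs many projections}

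{\bf Example} {\it (The initiator model)}. Divide the $K$ communities into $s$ nonempty groups, and let $\phi(k)$ be the group of community $k$. One may think of specialties within disciplines. A node of community $k$ starts collaborations according to a positive tensor $\cB_k\in S^{m-1}(\R^s)$, which depends only on the groups of its partners. Any member may be the initiator, so
\begin{equation}\label{eq:initiator}
\cP(k_1,\ldots,k_m)=\sum_{j=1}^m\cB_{k_j}\bigl(\phi(k_i):i\neq j\bigr).
\end{equation}

\begin{proposition}\label{prop:initiator}
Let $s<K\leq s+\binom{s+m-2}{m-1}$. For generic positive $\cB_1,\ldots,\cB_K$, the core \eqref{eq:initiator} is admissible and $\rho(\cP)\geq(K-s)/s$. If $K=s+\binom{s+m-2}{m-1}$, then $\rho(\cP)\geq\omega_m(s)$.
\end{proposition}

For instance, take $m=3$ and five communities in two groups. The signal tensor has rank five. Every weighted projection has rank at most four, whatever the weights, the degree parameters and the community sizes.

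\section{Limits of graph projection}\label{sec:theory}

\subsection{The worst-case projection number}

\begin{theorem}[Number of projections]\label{thm:number}
Let $m\geq3$ and $K\geq2$.
\begin{itemize}
\item[(a)] $\rho(3,K)$ is the largest $r$ with $r(r+3)/2\leq K$.
\item[(b)] Let $r\geq2$, and let $s$ be the least integer with $\omega_m(s)\geq r$. Then
\[
\rho(m,K)<r\quad\text{if }K<rs-\tbinom s2,\qquad\qquad\rho(m,K)\geq r\quad\text{if }K\geq rs+1 .
\]
In particular, $\rho(m,K)\sim(K^{m-2}/(m-1)!)^{1/(m-1)}$ for fixed $m\geq4$ as $K\to\infty$.
\item[(c)] If $K\geq3$, then $\rho(m,K)\leq\lfloor(K-1)/2\rfloor$, with equality when $m\geq K-2$.
\end{itemize}
\end{theorem}

\noindent Three comments are in order.
\begin{enumerate}
\item {\it Hesse's problem.} One projection always suffices exactly when $K\leq4$. The theorem describes how this threshold moves with $r$. Equivalently, it counts the Hessian evaluations needed to certify that a form depends on all its variables.
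\item {\it The cubic case is exceptional.} The asymptotic formula in (b) would give $\sqrt{K/2}$ at $m=3$. The true value is asymptotically twice as large.
\item {\it More general weights.} In \eqref{eq:initiator}, if $z$ sums to zero within each group, then $\cP\times_1z^\top$ depends only on groups. Any linear weighting of the last $m-2$ indices, of product form or not, therefore imposes at most $s$ conditions on such $z$. So the bound $(K-s)/s$, and with it the asymptotic formula, holds for these projections too.
\end{enumerate}

\subsection{A lower bound for all algorithms}

An \emph{$r$-query algorithm} knows $\cP$ but not $Y$. It chooses $\eta^{(1)},\ldots,\eta^{(r)}\in\R^n$ in turn, receives $\Omega(\eta^{(j)})$ exactly after each choice, and outputs a $K$-dimensional subspace. It may be randomized and adaptive, and its running time is unrestricted. A known overall scale of $Y$ plays no role without noise, so we use the class of well-conditioned mixed-membership models
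\[
\mathcal Y_n(c)=\bigl\{Y\in[1/2,3/2]^{n\times K}:\ \sigma_K(Y)\geq c\sqrt n\bigr\}.
\]

\begin{theorem}[Query complexity under mixed membership]\label{thm:query}
Let $\cP$ be admissible.
\begin{itemize}
\item[(a)] If $r\geq\rho(\cP)$ and the $\eta^{(j)}$ are independent with densities, then for every $Y$ of rank $K$, the columns of the matrices $\Omega(\eta^{(j)})$ span $\col(Y)$ almost surely.
\item[(b)] If $r<\rho(\cP)$, there is $c=c(K)>0$ such that, for all large $n$, every $r$-query algorithm has $\pr(\Delta\leq1/2)\leq e^{-cn}$ for some $Y\in\mathcal Y_n(c)$.
\end{itemize}
\end{theorem}

{\bf Remark} {\it (Pure memberships)}. Part (b) needs mixed memberships. Lemma~\ref{lem:restrict}, applied to the span of $p_{e_k}$ and $p_{e_l}$, shows that the rows of $H(v)$ are pairwise non-proportional for generic $v$. Pure labels can thus be read from one generic noise-free projection, even a singular one. The spectral initialization of \cite{KSX} nevertheless fails in this case, as we show next.

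\subsection{Performance of the spectral initialization}

We return to an observed hypergraph from the hDCBM with pure memberships. Fix $m$, $K$, $r$, $\epsilon\in(0,1)$ and an admissible $\cP$. Let $d^*$ be the expected average degree. As $n\to\infty$, assume
\begin{equation}\label{cond-model}
\min_k|V_k|\asymp n,\qquad\theta_{\max}\asymp\theta_{\min},\qquad\log^2n\leq d^*=o(n^2).
\end{equation}
Then $d^*\asymp n^{m-1}\theta_{\max}^m$. For $m=3$, the upper bound on $d^*$ only says that the hyperedge probabilities tend to zero. By Perron's theorem, these models satisfy conditions (4.1)--(4.3) of \cite{KSX} with $\gamma_n\asymp1$.

Let $\hat P$ project onto the first $K$ left singular vectors of $[A(\eta^{(1)}),\ldots,A(\eta^{(r)})]$. For $r=1$ we take these to be the eigenvectors of $A(\eta)$ whose eigenvalues are largest in magnitude. We call the estimator \emph{consistent} if $\Delta\to0$ in probability.

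\begin{theorem}[Deterministic weights]\label{thm:fixed}
Assume \eqref{cond-model}. Let $\eta^{(1)},\ldots,\eta^{(r)}\in[1-\epsilon,1+\epsilon]^n$ be nonrandom, and put $v_j=Y^\top\eta^{(j)}/\|\theta\|_1$ and $\tau_n=\sigma_K(\bH(v_1,\ldots,v_r))$. For every $T>0$ and all large $n$,
\[
\E\Delta\leq\frac{C}{\tau_n\sqrt{d^*}},\qquad\text{and}\qquad\E\Delta\geq c_T>0\quad\text{if }\tau_n^2d^*\leq T,
\]
uniformly in the weights. Hence the estimator is consistent if and only if $\tau_n^2d^*\to\infty$.
\end{theorem}

In particular, fewer than $\rho(\cP)$ projections are never consistent, even with weights chosen using the true communities.

Now let the entries of the $\eta^{(j)}$ be independent $\mathrm{Unif}(1-\epsilon,1+\epsilon)$ variables, independent of $\A$. For $r=1$ this is Initialization~2 of \cite{KSX}. Assume that the community volumes satisfy
\begin{equation}\label{cond-volume}
\Pi^\top\theta/\|\theta\|_1=v_0+O(n^{-1/2})
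\end{equation}
for a fixed positive vector $v_0$. Let $a_k$ be the smallest order of vanishing at $(v_0,\ldots,v_0)$ among the $k\times k$ minors of $\bH(v_1,\ldots,v_r)$. Define
\[
q=a_K-a_{K-1}\quad\text{if }r\geq\rho(\cP),\qquad q=\infty\quad\text{otherwise},
\]
and read $d^*/n^\infty$ as $0$.

\begin{theorem}[Randomized graph projection]\label{thm:random}
Assume \eqref{cond-model} and \eqref{cond-volume}.
\begin{itemize}
\item[(a)] The estimator is consistent if and only if $d^*/n^q\to\infty$. Moreover $q\geq0$, with equality exactly when $H(v_0)$ is invertible.
\item[(b)] Let $m=3$. Then $q\leq1$ for all admissible $\cP$ and positive $v_0$ if and only if $K<\binom{r+2}{2}$.
\item[(c)] Let $m\geq4$. For every $K\geq2$ and every $r$, some admissible $\cP$ and positive $v_0$ have $q\geq2$.
\end{itemize}
\end{theorem}

Within \eqref{cond-model} there are thus three cases. The estimator always succeeds if $q=0$, succeeds exactly when $d^*\gg n$ if $q=1$, and never succeeds if $q\geq2$. When the expected degrees are close to each other, we can make the failure quantitative.

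\begin{proposition}\label{prop:quarter}
In Theorem~\ref{thm:random}, let $m=3$, $r=1$, $d^*\gg\log^4n$ and $d^*/n^q\to0$. Suppose the ratio of the largest to the smallest expected degree has upper limit less than $15/8$. Then $\pr(\Delta>1/4)\to1$, so Condition~1 of \cite{KSX} fails.
\end{proposition}

\noindent These results have two consequences for the choice of initialization when $m=3$.
\begin{enumerate}
\item {\it Two communities.} Section~3.4 of \cite{KSX} considers $\cP(1,1,1)=\cP(2,2,2)=x$, $\cP(1,2,2)=y$, $\cP(1,1,2)=z$, with $(x+y)(x+z)=(y+z)^2$. A remark after their Theorem~3 states that randomization avoids the loss here. Take equal community sizes, equal $\theta_i$, and positive $x,y,z$ that are not all equal. Then $q=1$. The remark is correct for the noise-free signal, but consistency needs $d^*\gg n$. For $(x,y,z)\propto(7,1,11)$ the degree ratio tends to $3/2$, so Condition~1 fails throughout $\log^4n\ll d^*\ll n$. Their diagonal-removed HOSVD needs only $d^*\gg\sqrt{n\log n}$ \cite[Theorem~2]{KSX}, so on these models it is the better choice for sparser networks.
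\item {\it Three communities.} Already for $K=3$ there are models on which one randomized projection fails at every density in \eqref{cond-model}, although its signal has rank $K$ almost surely.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

Information loss under graph projection has two sources. One is an unfavorable choice of weights, which randomization repairs only in fairly dense networks. The other lies in the core, first appears at $K=5$, and is governed by the projection number.

Several questions remain. For $m\geq4$, Theorem~\ref{thm:number}(b) leaves a window of width $\binom s2+1=O(r^{2/(m-2)})$ for the least $K$ that requires $r$ projections. For $m\geq4$ and $d^*\gtrsim n^2$, the missing diagonal of the tensor is no longer negligible, and we do not treat this range. Finally, our lower bounds concern the principal subspace. We do not claim that power iteration always fails from an initialization violating Condition~1.

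\appendix

\section{Proofs of results on the projection number}

\subsection{Preliminary lemmas}

Let $L$ be a space of forms of degree $m-1$, and put $G_w(L)=\{\nabla p(w):p\in L\}$. Let $\ell_j$ be the minimal dimension of $L_{v_1,\ldots,v_j}$, which is attained generically, with $\ell_0=\dim L$. By rank--nullity, for generic points,
\[
\delta_j:=\ell_{j-1}-\ell_j=\dim G_w(L_{v_1,\ldots,v_{j-1}}).
\]
Hence $\delta_1\geq\delta_2\geq\cdots$, the $\delta_j$ sum to $\dim L$, and $\delta_j\geq1$ exactly when $j\leq\rho(L)$. For generic $v$, the sequence attached to $L_v$ is $\delta_2,\delta_3,\ldots$.

\begin{lem}[Restriction]\label{lem:restrict}
If $L\neq0$, there is a subspace $U$ of dimension $\delta_1$ on which no nonzero member of $L$ vanishes identically. Consequently $\rho(L)\leq\omega_m(\delta_1)$.
\end{lem}

\begin{proof}
Let $\Phi$ be the map whose coordinates are a basis of $L$. Choose $v$ with $\Phi(v)\neq0$ at which $D\Phi$ has its maximal rank $\delta_1$. By Euler's identity $v\notin\ker D\Phi(v)$, so this kernel has a complement $U$ containing $v$. By the constant rank theorem, $\Phi$ maps a neighborhood of $v$ onto a $\delta_1$-dimensional manifold, and $\Phi|_U$ is a local diffeomorphism to that manifold at $v$. Thus $\Phi(w)\in\Phi(U)$ for all $w$ near $v$. A member of $L$ that vanishes on $U$ therefore vanishes near $v$, and is zero.

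Now take $\omega_m(\delta_1)$ generic points of $U$. If $\nabla p$ vanishes at them, so does $\nabla(p|_U)$. Hence $p|_U=0$ and $p=0$.
\end{proof}

\begin{lem}[Dimension bound]\label{lem:dimension}
Suppose $\rho(L)\geq r\geq1$, and let $s$ be least with $\omega_m(s)\geq r$. Then $\dim L\geq rs-\binom s2$. For $m=3$ this reads $\dim L\geq\binom{r+1}2$.
\end{lem}

\begin{proof}
Replace $L$ by a subspace of least dimension with $\rho\geq r$. By Lemma~\ref{lem:restrict}, $\delta_1\geq s$. Following the stationarity argument of \cite{Adl}, we show that
\begin{equation}\label{eq:stationary}
\delta_j=\delta_{j+1}\quad\Longrightarrow\quad\delta_j=\delta_1\qquad(1\leq j<r).
\end{equation}
We may assume $j\geq2$. If $\delta_j=\delta_{j+1}$, then for generic points, inclusion and equality of dimensions give
\[
G_w(L_{v_1,\ldots,v_{j-1}})=G_w(L_{v_1,\ldots,v_j})=G_w(L_{v_2,\ldots,v_j}).
\]
Replacing the points one at a time, we get $G_w(L_\bv)=G_w(L_{\bv'})$ for generic $w$ and generic $(j-1)$-tuples $\bv,\bv'$.

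Let $L'$ be the span of all $L_\bv$ of dimension $\ell_{j-1}$. On the set of such $\bv$, the orthogonal projector onto $L_\bv$ is a rational function of $\bv$. So $L'$ is the sum of the $L_\bv$ over $\dim L$ generic tuples. It follows that $G_w(L')=G_w(L_\bv)$ generically, and this space has dimension $\delta_j$. On the other hand, $L'$ contains $L_{v_1,\ldots,v_{r-1}}\neq0$ for generic points, so $\rho(L')\geq r$. Minimality gives $L'=L$, which proves \eqref{eq:stationary}.

Since $\delta_r\geq1$, \eqref{eq:stationary} yields $\delta_{r+1-i}\geq\min\{i,s\}$ for $1\leq i\leq r$. As $s\leq r$, summing gives $\dim L\geq rs-\binom s2$.
\end{proof}

\begin{lem}[Making a core positive]\label{lem:positive}
Let $f$ have full rank and $f(v_0)>0$. There is an invertible matrix $B$ such that the tensor of $v\mapsto f(Bv)$ is admissible and $B\one_K$ is a positive multiple of $v_0$.
\end{lem}

\begin{proof}
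Choose $w_1,\ldots,w_K$ that sum to zero and span a complement of $v_0$. Let $B$ have columns $v_0+tw_k$. It is invertible for $t>0$, and $B\one_K=Kv_0$. Every entry of the new tensor tends to $f(v_0)$ as $t\to0$.
\end{proof}

This substitution replaces $H(v)$ by $B^\top H(Bv)B$. It preserves $\rho(\cP)$, and it carries the exponent $q$ at $v_0$ to the exponent at $\one_K/K$. Adding $v_{K+1}^m$ to $f$ preserves both full rank and $\rho(\cP)$. Hence $\rho(m,K)$ is nondecreasing in $K$.

\subsection{Proof of Proposition~\ref{prop:initiator}}

Put $u(v)=\sum_kv_ke_{\phi(k)}\in\R^s$ and $Z=\ker u$, so that $\dim Z=K-s$. Let $b_z$ be the form of degree $m-1$ on $\R^s$ attached to $\sum_kz_k\cB_k$. Then $f(v)=m\,b_v(u(v))$, and so
\[
p_z(v)=b_z(u(v))+(\partial_{u(z)}b_v)(u(v)).
\]
Fix a nonzero $z'\in Z$. For generic $\cB_k$, the map $z\mapsto b_z$ is injective on $Z$, by the assumption on $K$, and $b_{z'}$ has linearly independent partial derivatives.

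Suppose $p_z=0$. Comparing the values at $v$ and $v+z'$ gives $\partial_{u(z)}b_{z'}=0$, so $z\in Z$. Then $b_z=0$, so $z=0$. Thus $\cP$ has full rank.

For $z\in Z$ we have $p_z=b_z\circ u$. Hence $\rho(\cP)\geq\rho(L_0)$, where $L_0=\{b_z:z\in Z\}$ is a space of dimension $K-s$ of forms in $s$ variables. Each point imposes at most $s$ conditions on $L_0$, which gives the first bound. In the second case $L_0$ is the space of all forms of degree $m-1$. \qed

\subsection{Proof of Theorem~\ref{thm:number}}

Let $L=\{p_z:z\in\R^K\}$.

\paragraph{Part (b).} The first assertion is Lemma~\ref{lem:dimension}. For the second, apply Proposition~\ref{prop:initiator} with
\begin{equation}\label{eq:Kchoice}
K=s+\min\Bigl\{(r-1)s+1,\ \tbinom{s+m-2}{m-1}\Bigr\}\leq rs+1 .
\end{equation}
Whichever term is smaller, we get $\rho(\cP)\geq r$. Larger $K$ follow by monotonicity. For fixed $m\geq4$, Proposition~\ref{prop:AH} gives $s\sim((m-1)!\,r)^{1/(m-2)}=o(r)$. Both thresholds are therefore asymptotic to $rs$, and inverting gives the formula.

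\paragraph{Part (c).} Let $\rho(\cP)=r\geq2$, so that $\delta_1<K$. Suppose $\delta_1\leq3$. Enlarge the subspace of Lemma~\ref{lem:restrict} to a subspace $U$ of dimension $\delta_1+1\leq4$. Then $f|_U$ has full rank, while its Hessian has rank at most $\delta_1$ everywhere. This contradicts Proposition~\ref{prop:GN}, so $\delta_1\geq4$.

For $j<r$, a generic $L_{v_1,\ldots,v_{j-1}}$ has $\rho\geq2$. Lemma~\ref{lem:restrict} and $\omega_m(1)=1$ give $\delta_j\geq2$. Thus $K\geq4+2(r-2)+1=2r+1$, which is the upper bound. If $m\geq K-2$ and $r=\lfloor(K-1)/2\rfloor\geq2$, then $\omega_m(2)=\lceil m/2\rceil\geq r$, and part (b) with $s=2$ gives equality.

\paragraph{Part (a).} For $m=3$ and $r\geq2$ we have $s=r$, and \eqref{eq:Kchoice} equals $r(r+3)/2$. It remains to prove that $\rho(\cP)=r\geq2$ implies $K\geq r(r+3)/2$. Here $H$ is linear, and $a^\top H(b)c$ is symmetric in $a,b,c$.

Fix a generic $v$ and let $N=\ker H(v)$. The space $L_v=\{p_z:z\in N\}$ has $\rho(L_v)=r-1$. Lemmas~\ref{lem:restrict} and \ref{lem:dimension} give $\delta_2\geq r-1$ and $\dim N\geq\binom r2$. Since $K=\delta_1+\dim N$, it suffices to prove
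\begin{equation}\label{eq:isotropic}
\delta_1\geq2\delta_2+2 .
\end{equation}
Fix a nonzero $z_0\in N$. As $\cP$ has full rank, a generic $w$ satisfies both $w^\top H(w)z_0\neq0$ and $\dim H(w)N=\delta_2$. With respect to $N^\perp\oplus N$, write
\[
H(v)=\begin{pmatrix}F&0\\0&0\end{pmatrix},\qquad H(w)=\begin{pmatrix}C&D\\D^\top&R\end{pmatrix},
\]
where $F$ is invertible of size $\delta_1$. The matrix $H(v+tw)$ has rank at most $\delta_1$. So the Schur complement $tR-t^2D^\top(F+tC)^{-1}D$ vanishes for small $t$. Expanding in $t$,
\begin{equation}\label{eq:schur}
R=0,\qquad D^\top(F^{-1}C)^kF^{-1}D=0\quad(k\geq0).
\end{equation}
Let $I_0\subset N^\perp$ be the column space of $F^{-1}D$, and let $I_1=I_0+F^{-1}CI_0$. Since $R=0$, $\dim I_0=\delta_2$. By \eqref{eq:schur} with $k=0,1,2$, we have $x^\top Fy=0$ for all $x,y\in I_1$. As $F$ is invertible, $\dim I_1\leq\delta_1/2$.

To see that $I_1\neq I_0$, consider $\lambda(x)=v^\top H(v)x$. If $x=F^{-1}Dz$ with $z\in N$, then $H(v)x=H(w)z$, so $\lambda(x)=w^\top H(v)z=0$. Thus $\lambda$ vanishes on $I_0$. Put $x_0=F^{-1}Dz_0$ and $x_1=F^{-1}Cx_0\in I_1$. Since $D^\top x_0=0$, we have $H(v)x_1=H(w)x_0$. Therefore
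\[
\lambda(x_1)=v^\top H(w)x_0=w^\top H(v)x_0=w^\top H(w)z_0\neq0 .
\]
So $\dim I_1\geq\delta_2+1$, which proves \eqref{eq:isotropic}. \qed

\subsection{Proof of Theorem~\ref{thm:query}}

Part (a) follows from \eqref{eq:Omega}, because the vectors $Y^\top\eta^{(j)}$ have a joint density. Now let $r<\rho(\cP)$.

\paragraph{A hidden direction.} We claim that for all $v_1,\ldots,v_r$ there is a unit vector $z$ with
\begin{equation}\label{eq:hidden}
H(v_1)z=\cdots=H(v_r)z=0,\qquad f(z)=0.
\end{equation}
A unit vector $z$ in the common kernel always exists. By density and compactness, it suffices to treat the case where $H(v_1)$ has maximal rank. Then $f(z)=0$ by an identity of Gordan and Noether (see \cite[Corollary~1.10]{GR}), whose short proof we recall.

The map $\nabla f$ sends a neighborhood of $v_1$ onto a manifold to which $z$ is normal at $\nabla f(v_1)$. Choose a smooth function $h$ that vanishes on this manifold and has gradient $z$ at that point. The field $\psi=(\nabla h)\circ\nabla f$ satisfies $(\nabla^2f)\psi=0$ near $v_1$. Along its integral curve through $v_1$, $\nabla f$ is therefore constant, and hence so is $\psi$. The curve is thus $v_1+tz$, and the polynomial $\nabla f(v_1+tz)$ is constant in $t$. Its coefficient of $t^{m-1}$ is $\nabla f(z)$. So $\nabla f(z)=0$ and $f(z)=0$.

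We take the lexicographically first solution of \eqref{eq:hidden}. Since $\cP$ is positive, $z$ has entries of both signs, so $(\one_K^\top z)^2\leq K-1$. With $J=\one_K\one_K^\top/K$, this says $\|(I-J)z\|^2\geq1/K$. Define
\[
\Sigma=I-J+\sqrt KJ,\qquad\zeta=\frac{\Sigma^{-1}z}{\|\Sigma^{-1}z\|},\qquad w=\frac{(I-J)z}{\|(I-J)z\|}.
\]
Then
\[
\langle\zeta,w\rangle^2=\frac{\|(I-J)z\|^2}{\|(I-J)z\|^2+\|Jz\|^2/K}\geq\frac12 .
\]

\paragraph{A Gaussian prior.} Let $Y=\one_n\one_K^\top+\beta G\Sigma$, where $\beta>0$ and $G\in\R^{n\times K}$ is standard Gaussian. Extend the algorithm arbitrarily to all inputs, and condition on its internal randomness. At query $j$, reveal $G^\top\eta^{(j)}$, which determines $v_j=Y^\top\eta^{(j)}$. Then reveal $G\Sigma H_j$, where $H_j=H(v_j)$. These data determine the answer $\Omega(\eta^{(j)})=(YH_j)H_j^+(YH_j)^\top$, where $H_j^+$ is the pseudoinverse. After $r$ queries they determine $\hat P$, $z$, $\zeta$ and $w$.

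All revealed quantities are linear functionals of $G$, each chosen from the earlier values. By induction on their number, the component of $G$ orthogonal to them is conditionally standard Gaussian on that orthogonal complement. Let $U\subset\R^n$ be the orthogonal complement of the $\eta^{(j)}$ and the range of $\hat P$, so that $\dim U\geq n-r-K$. Every revealed functional vanishes on $\{a\zeta^\top:a\in U\}$. Hence the projection of $G\zeta$ onto $U$ is conditionally standard Gaussian and independent of $G(I-\zeta\zeta^\top)$.

Now $Gw=\langle\zeta,w\rangle G\zeta+G(I-\zeta\zeta^\top)w$. A noncentral chi-square variable stochastically dominates a central one, so $\|(I-\hat P)Gw\|^2$ dominates $\frac12\chi^2_{n-r-K}$. For an absolute constant $c_0>0$ and large $n$, we therefore have
\[
\|(I-\hat P)Gw\|^2\geq0.4n\qquad\text{and}\qquad\|Gw\|^2\leq\|G\|^2\leq1.2n
\]
with probability at least $1-2e^{-c_0n}$. Since $\beta Gw=Yw\in\col(Y)$, this gives $\Delta^2\geq1/3$.

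\paragraph{Truncation.} Choose $T=T(K)$ so that the event $\max_{i,k}|G_{ik}|\leq T$ has probability at least $e^{-c_0n/2}$, and put $\beta=1/(2TK)$. On this event the entries of $Y$ lie in $[1/2,3/2]$. Conditionally on it, the rows of $Y$ are i.i.d.\ with nonsingular covariance. By the law of large numbers, $\pr(Y\in\mathcal Y_n(c))\geq\frac12e^{-c_0n/2}$ for small $c=c(K)$ and large $n$. Hence
\[
\pr\bigl(\Delta\leq1/2\mid Y\in\mathcal Y_n(c)\bigr)\leq4e^{-c_0n/2},
\]
and the same bound holds for some fixed $Y$ in the class. \qed

\section{Proofs of results on the spectral initialization}

In this appendix $d=d^*$, $\alpha=\theta_{\max}^m\asymp d/n^{m-1}=o(1)$, $P^\perp=I-P$ and $\hat P^\perp=I-\hat P$. Constants do not depend on $n$ or the weights. Write
\[
M=[A(\eta^{(1)}),\ldots,A(\eta^{(r)})]=S+W+B,\qquad S=[\Omega(\eta^{(1)}),\ldots,\Omega(\eta^{(r)})],\qquad W=M-\E M .
\]
The singular values of $Y$ are of order $\sqrt n\,\theta_{\max}$. For a given first index, $O(n^{m-2})$ entries of $\Q$ have a repeated index, which bounds the absolute row sums of the symmetric blocks of $B$. Hence
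\begin{equation}\label{eq:scales}
\sigma:=\sigma_K(S)\asymp\tau_nd,\qquad\|B\|\leq Cd/n=o(\sqrt d).
\end{equation}
The blocks of $W$ are $W_j=\sum_eZ_eX_{j,e}$. Here $e$ runs over $m$-sets, and the $Z_e=\A_e-\E\A_e$ are independent with variances of order $\alpha$. For distinct $a,b\in e$ we have $X_{j,e}(a,b)=(m-2)!\prod_{i\in e\setminus\{a,b\}}\eta^{(j)}_i\in[c,C]$, and all other entries of $X_{j,e}$ are zero.

\subsection{Bounds on the noise}

\begin{lem}\label{lem:noise}
Under the assumptions of Theorem~\ref{thm:fixed}, for large $n$:
\begin{itemize}
\item[(i)] $\E\|W\|^8\leq Cd^4$;
\item[(ii)] $\E\|PW_jP\|^2\leq Cd/n$;
\item[(iii)] $\E\|P^\perp W(y+W^\top x)\|^2\geq cd^2$ for all nonrandom $y\in\R^{rn}$ and unit $x\in\col(Y)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By symmetrization and Gaussian comparison, $\E\|W_j\|^8\leq C\E\|\sum_eg_e\A_eX_{j,e}\|^8$, with independent standard normal $g_e$. Split each $X_{j,e}$ into $\binom m2$ parts, according to the positions of $a$ and $b$ in the increasing order of $e$. Given $\A$, each of the resulting sums is a symmetric Gaussian matrix with independent entries above the diagonal. Its variances are at most $CN_{ab}$, where $N_{ab}$ counts the hyperedges containing the distinct nodes $a,b$. By \cite[Theorem~1.1]{BvH}, its expected norm is at most
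\[
C\max_a\Bigl(\sum_bN_{ab}\Bigr)^{1/2}+C\max_{a,b}(N_{ab}\log n)^{1/2}.
\]
The same bound holds in $L^8$, since all moments of a Gaussian norm are comparable. By Bernstein's inequality and a union bound, $\max_a\sum_bN_{ab}$ and $\max_{a,b}N_{ab}$ have $L^4$ norms $O(d+\log n)$ and $O(d/n+\log n)$. Now use $d\geq\log^2n$.

(ii) Unit vectors $x,x'\in\col(Y)$ have entries $O(n^{-1/2})$. So $|x^\top X_{j,e}x'|\leq C/n$ and $\E(x^\top W_jx')^2\leq Cn^{m-2}\alpha$. Sum over an orthonormal basis of $\col(Y)$.

(iii) For $e\neq e'$, the coefficient of $Z_eZ_{e'}$ in $W(y+W^\top x)$ is
\[
c_{ee'}=\sum_j(X_{j,e}X_{j,e'}+X_{j,e'}X_{j,e})x .
\]
These products are orthogonal in $L^2$ to each other and to all $Z_{e''}$ and $Z_{e''}^2$. The expectation is therefore at least $c\alpha^2\sum_{\{e,e'\}}\|P^\perp c_{ee'}\|^2$.

On some community $V_k$, the entries of $x$ have one sign and absolute value at least $c/\sqrt n$. There are at least $cn^{2m-1}$ pairs $e,e'\subset V_k$ with $|e\cap e'|=1$. For each of them no cancellation occurs, so $\|c_{ee'}\|^2\geq c/n$. The vector $c_{ee'}$ has at most $2m$ nonzero entries and $P$ has entries $O(1/n)$, so $\|P^\perp c_{ee'}\|^2\geq\frac12\|c_{ee'}\|^2$. The total is at least $c\alpha^2n^{2m-2}\asymp d^2$.
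\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Put $E=W+B$ and $\nu=\|E\|$. Since $S$ has rank at most $K$, we have $\|\hat P^\perp M\|=\sigma_{K+1}(M)\leq\nu$. Hence
\[
\sigma\Delta=\sigma\|\hat P^\perp P\|\leq\|\hat P^\perp S\|\leq2\nu .
\]
The upper bound follows from \eqref{eq:scales} and Lemma~\ref{lem:noise}(i).

For the lower bound, suppose $\tau_n^2d\leq T$, so that $\sigma=O(\sqrt d)$. Take a unit $x\in\col(Y)$ with $SS^\top x=\sigma^2x$. Put
\[
h=(I_r\otimes P)E^\top x,\qquad y=M^\top x-h=S^\top x+(I_r\otimes P^\perp)E^\top x .
\]
Then $Sy=\sigma^2x$ and $\|y\|\leq\sigma+\nu$. It follows that $My=\sigma^2x+Ey$ has norm at most $(\sigma+\nu)^2$, and that $P^\perp My=P^\perp Ey$. Since $\hat P$ commutes with $MM^\top$,
\[
\|\hat P^\perp My\|\leq\|\hat P^\perp MM^\top\hat P^\perp x\|+\|\hat P^\perp Mh\|\leq\nu^2\Delta+\nu\|h\| .
\]
Using $\|P^\perp My\|\leq\|\hat P^\perp My\|+\Delta\|My\|$, we obtain
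\begin{equation}\label{eq:reverse}
\|P^\perp E(S^\top x+E^\top x)\|\leq\|P^\perp Ey\|+\nu\|h\|\leq2\Delta(\sigma+\nu)^2+2\nu\|h\| .
\end{equation}

Take $L^2$ norms in \eqref{eq:reverse}. Replacing $E$ by $W$ changes the left side by at most $\|B\|(\sigma+2\|W\|+\|B\|)$, which is $o(d)$ in $L^2$. So the left side is at least $cd$ by Lemma~\ref{lem:noise}(iii). On the right, $\|h\|\leq\nu$, and $\E\|h\|^2=o(d)$ by Lemma~\ref{lem:noise}(ii) and \eqref{eq:scales}. Hence
\[
\E\nu^2\|h\|^2\leq(\E\nu^6)^{1/2}(\E\|h\|^2)^{1/2}=o(d^2).
\]
By H\"older's inequality and Lemma~\ref{lem:noise}(i), $cd\leq C_Td\,(\E\Delta^4)^{1/4}+o(d)$. Thus $\E\Delta\geq\E\Delta^4\geq c_T$. Since $\Delta\leq1$, consistency is equivalent to $\E\Delta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

\paragraph{Part (a).} If $r<\rho(\cP)$, then $H(v_0)$ is singular and $\tau_n=0$, so Theorem~\ref{thm:fixed} applies. Let $r\geq\rho(\cP)$, and let $\Gamma_k$ be the sum of the squared $k\times k$ minors of $\bH$. Where $\bH$ has rank $K$, the Cauchy--Binet formula gives
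\[
\Gamma_K/\Gamma_{K-1}=\Bigl(\sum_{k=1}^K\sigma_k(\bH)^{-2}\Bigr)^{-1}\asymp\sigma_K(\bH)^2 .
\]
For $k\in\{K-1,K\}$ and $g=(g_1,\ldots,g_r)$ in a bounded set,
\[
\Gamma_k(v_0+tg_1,\ldots,v_0+tg_r)=t^{2a_k}\bigl(\Gamma_k^0(g)+O(t)\bigr),
\]
where $\Gamma_k^0$ is a nonzero polynomial. For generic $g$, this gives
\begin{equation}\label{eq:order}
\sigma_K\bigl(\bH(v_0+tg_1,\ldots,v_0+tg_r)\bigr)\asymp t^q\qquad(t\downarrow0).
\end{equation}
The left side tends to $\sqrt r\,\sigma_K(H(v_0))$. So $q\geq0$, with equality exactly when $H(v_0)$ is invertible.

With random weights, write $v_j=v_0+n^{-1/2}g_j$. By \eqref{cond-volume}, the $rK$ coordinates of $g$ have bounded means. They are independent and have variances of order one. By the Lindeberg theorem, every subsequence has a further subsequence along which $g$ converges in law to a nondegenerate Gaussian vector. At that limit, $\Gamma_K^0$ and $\Gamma_{K-1}^0$ are almost surely nonzero. Hence $n^q\tau_n^2$ and its reciprocal are bounded in probability. Apply Theorem~\ref{thm:fixed} conditionally on the weights.

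\paragraph{Part (b).} Let $m=3$ and $2\leq q\leq\infty$. For generic $g$, by \eqref{eq:order} or by the definition of $q=\infty$, there are unit vectors $z_t$ with
\[
H(v_0)z_t+tH(g_j)z_t=O(t^2),\qquad1\leq j\leq r.
\]
Let $z$ be a limit point of $z_t$, and put $N=\ker H(v_0)$ and $w_j=g_j-g_r$. Letting $t\to0$, subtracting the equations, and projecting onto $N$ give, respectively,
\[
z\in N,\qquad H(w_j)z=0\quad(j<r),\qquad H(g_r)z\in N^\perp .
\]
The tuple $(w_1,\ldots,w_{r-1},g_r)$ is generic. So the space $L=\{p_{z'}:z'\in N\}$ has $\rho(L)\geq r$. If $\rho(L)\geq r+1$, Lemma~\ref{lem:dimension} gives $K\geq\binom{r+2}2$.

If $\rho(L)=r$, then $\dim N\geq\binom{r+1}2$ and $H(g_r)z\neq0$. By the symmetry of $\cP$, the vector $H(g_r)z$ is orthogonal to $v_0,w_1,\ldots,w_{r-1}$. Thus the fixed space $(N+\R v_0)^\perp$ contains a nonzero vector orthogonal to $r-1$ generic vectors, so its dimension is at least $r$. Since $f(v_0)>0$, we have $v_0\notin N$. Therefore $K\geq\binom{r+1}2+1+r=\binom{r+2}2$.

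Conversely, let $x\in\R$, let $u\in\R^r$, and let $X$ be a symmetric $r\times r$ matrix. Consider the form in $\binom{r+2}2$ variables
\[
f(x,u,X)=x^3+3x\|u\|^2+3u^\top Xu,\qquad v_0=(1,0,0).
\]
For $z=(a,b,Z)$ we have
\[
p_z=a(x^2+\|u\|^2)+2x\,b^\top u+2b^\top Xu+u^\top Zu,
\]
so $f$ has full rank. Given $g_j=(x_j,u_j,X_j)$, choose a unit vector $\xi\in\R^r$ orthogonal to all $u_j-u_r$, and put $Z=\xi\xi^\top$. Then $Zu_j$ has the same value $b_0$ for all $j$. For $z_t=(0,-tb_0,Z)$,
\[
p_{z_t}=u^\top Zu-2tx\,b_0^\top u-2t\,b_0^\top Xu .
\]
At $v_0+tg_j$, its derivatives in $x$ and $X$ are $O(t^2)$. Its gradient in $u$ is $2tZu_j-2tb_0+O(t^2)=O(t^2)$. By \eqref{eq:grad} and \eqref{eq:order}, $q\geq2$. The same vectors work after adding cubes of further variables to $f$. Lemma~\ref{lem:positive} makes the core admissible and $v_0$ positive.

\paragraph{Part (c).} The form $f=\sum_kv_k^m$ has $H(v)=\diag(v_k^{m-2})$. At $v_0=e_1$, \eqref{eq:order} gives $q=m-2$ for every $r$. Apply Lemma~\ref{lem:positive}. \qed

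\subsection{Proof of Proposition~\ref{prop:quarter}}

Let $D_i$ be the expected degree of node $i$, and put $\mu=\E\eta_1^2$ and $\Lambda=\diag(\eta)$. By the law of large numbers and the proof of Theorem~\ref{thm:random}(a), the following hold on a set of weights whose probability tends to one:
\begin{gather*}
\sigma=o(\sqrt d),\qquad\|P\Lambda P-P\|=o(1),\qquad\|\Omega(\eta)-\Omega(\one_n)\|=o(d),\\
\sum_{i\in V_k}\theta_i\eta_i^2=(\mu+o(1))\sum_{i\in V_k}\theta_i\qquad(1\leq k\leq K).
\end{gather*}
Condition on such an $\eta$, and take a unit $x\in\col(Y)$ with $\|\Omega(\eta)x\|=\sigma$. Here $M$ is symmetric and commutes with $\hat P$, so $\|\hat P^\perp Mx\|\leq\nu\Delta$. By \eqref{eq:scales} and Lemma~\ref{lem:noise}(ii), both $Mx$ and $Wx$ equal $P^\perp Wx+o_P(\sqrt d)$. Also $\|\hat P^\perp y\|\geq\sqrt{1-\Delta^2}\,\|y\|$ whenever $Py=0$. Hence
\begin{equation}\label{eq:tangent}
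\sqrt{1-\Delta^2}\,\|Wx\|\leq\Delta\|W\|+o_P(\sqrt d).
\end{equation}

The matrix $V=\E W^2$ has entries
\[
V_{ii}=\sum_{\{j,k\}}\Var(Z_{ijk})(\eta_j^2+\eta_k^2)=(2\mu+o(1))D_i,\qquad V_{ij}=\eta_i\eta_j\sum_k\Var(Z_{ijk})\quad(i\neq j).
\]
Its off-diagonal part is $\Lambda\Omega(\one_n)\Lambda$ up to $o(d)$ in norm. It therefore contributes $x^\top\Omega(\eta)x+o(d)=o(d)$ to $x^\top Vx=\E\|Wx\|^2$. The quadratic form $\|Wx\|^2$ in the $Z_e$ has coefficients $O(1/n)$, supported on intersecting pairs $e,e'$. Its variance is thus $O((n^3\alpha+n^5\alpha^2)/n^2)=o(d^2)$. Consequently
\[
\|Wx\|^2\geq(2\mu-o_P(1))\min_iD_i .
\]

The matrix $V$ is nonnegative and $(V\eta)_i=2V_{ii}\eta_i$. So $\|V\|\leq(4\mu+o(1))\max_iD_i$. We now use the sharp matrix Bernstein inequality of \cite{BrvH}. Suppose $W$ is a sum of independent centered symmetric $n\times n$ matrices of norm at most $R$, with $\|\E W^2\|=a^2$, and the covariance matrix of its entries has norm $b^2$. Then, with probability $1-O(1/n)$,
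\[
\|W\|\leq2a+C\bigl(\sqrt{ab}\,\log^{3/4}n+R^{1/3}a^{2/3}\log^{2/3}n+R\log n\bigr).
\]
In our case $R=O(1)$ and $a^2\asymp d\gg\log^4n$. Each pair of nodes lies in fewer than $n$ triples, so $b^2=O(n\alpha)=O(d/n)$. Hence $\|W\|^2\leq(16\mu+o_P(1))\max_iD_i$.

By the assumption on the degrees, there is a constant $\kappa>1/15$ such that $\|Wx\|^2/\|W\|^2\geq\kappa$ with probability tending to one. Then \eqref{eq:tangent} gives $\Delta^2\geq\kappa/(1+\kappa)-o_P(1)$, and $\kappa/(1+\kappa)>1/16$. \qed

\end{document}
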